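# Market thickness and the continuous logit model of marriage

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many people does a marriage market need before the continuous logit model of Dupuy and Galichon describes it? We study $n$ men and $n$ women with transferable utility and bounded attributes, whose Gumbel sympathy shocks are attached to $L$ shrinking, equally populated categories of partners. If $L\ll\sqrt n$, the stable matching converges to the continuous logit matching. If $L\gg\sqrt n$, it converges to the continuous logit matching with *twice* the affinity matrix. In between, the limit solves a transport problem with a different, explicit entropy, and a small affinity matrix of rank one can be estimated to have rank two or more. These results rest on a finite-population version of the Choo and Siow formula, in which $\sqrt z$ is replaced by $2z\,(I_0K_0+I_1K_1)(2\sqrt z)$.

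## 1. Introduction

Empirical models of marriage with transferable utility usually describe a continuum of agents. In Choo and Siow (2006) there are finitely many types, and each agent draws a Gumbel sympathy shock for each type of partner. Dupuy and Galichon (2014) pointed out that this assumption depends on how finely the attributes are recorded. They replaced it by a Poisson process of acquaintances and obtained a continuous logit model. From this model they estimate an affinity matrix, whose rank is the number of dimensions of sorting.

The continuous model combines two idealizations that pull in opposite directions. The logit formula relies on there being many couples for each pair of types, while continuity requires many types. With ten attributes, as in Dupuy and Galichon's application, two levels per attribute already give more than a million pairs of types. Which finite markets does the continuous logit model approximate, and what happens in the others?

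The closest earlier work does not cover this question. The theory of separable models in Galichon and Salanié (2022) takes a continuum of agents of each type; Chiappori, Nguyen and Salanié (2026) give a recent survey. Kanoria, Saban and Sethuraman (2014) study the core of finite separable markets with a fixed number of types. Dagsvik (2000) and Menzel (2015) let shocks be specific to each pair of individuals, in models without freely transferable utility. They find that marriages are proportional to the product of the numbers of singles, whereas Choo and Siow find its square root. Mourifié and Siow (2021) nest the two formulas in a Cobb–Douglas family by introducing peer effects. We show that both forms are limits of the Choo and Siow model itself, and we compute the transition between them.

The paper makes three contributions.

First, we find the matching function of a finite Choo and Siow market. It is an explicit combination of Bessel functions. For a pair of large types whose marriages are a small share of each type, we give an error bound that does not depend on the rest of the market. For markets with many equally large types and suitably bounded joint utilities, the formula holds on average, even if each type has one member.

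Second, we determine the continuous limit for bounded attributes and $L$ shrinking, equally populated categories on each side. It depends on the *thickness* $n/L^2$, the number of couples per pair of categories. Infinite thickness gives the model of Dupuy and Galichon. Zero thickness gives the same model with half the unobserved heterogeneity. Intermediate thickness gives a new entropy. We also obtain the welfare per couple up to $o(1)$.

Third, we draw the consequences for estimation. The estimator of the affinity matrix is consistent in thick markets and converges to twice the truth in thin ones. At every intermediate thickness, there are markets with weak sorting on a single index in which its limit has rank at least two.

Section 2 treats the finite model and Section 3 its continuous limit. Section 4 deals with estimation, and Section 5 concludes. Proofs are in the appendices.

## 2. The finite Choo and Siow model

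### 2.1. The setting

There are finitely many types, with $n_x\ge1$ men of type $x$ and $n_y\ge1$ women of type $y$. If man $i$ of type $x$ marries woman $j$ of type $y$, their joint utility is
$$\Phi(x,y)+\tfrac\sigma2\,\varepsilon_i(y)+\tfrac\sigma2\,\eta_j(x).$$
As singles they obtain $\frac\sigma2\varepsilon_i(\emptyset)$ and $\frac\sigma2\eta_j(\emptyset)$. All shocks are independent standard Gumbel variables, with distribution function $\exp(-e^{-t})$ and mean $\gamma$, Euler's constant. A matching is stable if and only if it maximizes total utility (Shapley and Shubik, 1972).

Call a pair $(x,y)$ a *cell*. Let $N_{xy}$ be the number of couples in the cell at a stable matching, and let $S_x$ and $S_y$ be the numbers of singles of the two types. These numbers are almost surely unique. Denote their expectations by $\mu_{xy}$, $\mu_{x\emptyset}$ and $\mu_{\emptyset y}$, and put $\theta_{xy}=\exp(2\Phi(x,y)/\sigma)$. With a continuum of agents, the formula of Choo and Siow reads
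$$\mu_{xy}=\sqrt{\theta_{xy}\,\mu_{x\emptyset}\,\mu_{\emptyset y}}.\tag{2.1}$$

### 2.2. The matching function

Let $I_0,I_1,K_0,K_1$ be the modified Bessel functions. Define
$$M(z)=2z\,\big[I_0(2\sqrt z)K_0(2\sqrt z)+I_1(2\sqrt z)K_1(2\sqrt z)\big],$$
$$q_k(z)=\frac{2z^k}{(k!)^2}\big[kK_0(2\sqrt z)+\sqrt z\,K_1(2\sqrt z)\big],\qquad k=0,1,\dots,$$
extended to $z=0$ by continuity.

These functions have a simple meaning. Let $\Gamma_k$ and $\Gamma'_k$ be the arrival times of two independent Poisson processes of unit rate. Then
$$\mathcal N(z)=\#\{k\ge1:\Gamma_k\Gamma_k'\le z\}$$
has distribution $(q_k(z))_k$ and mean $M(z)$; see Appendix A. Up to constants, $\log\Gamma_k$ and $\log\Gamma'_k$ play the role of the prices needed to draw a $k$-th man and a $k$-th woman into the cell. A $k$-th couple forms when the joint utility covers both prices.

**Theorem 1.** *For a cell $(x,y)$ of any finite market, put*
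$$Z=\theta_{xy}S_xS_y,\qquad \zeta=\theta_{xy}n_xn_y,\qquad \rho=\frac{1+\sqrt\zeta}{\min(n_x,n_y)}.$$

*(i) There is a universal constant $C$ such that*
$$|\mathbb EN_{xy}-\mathbb EM(Z)|\le C\rho^{1/6}M(\zeta).$$

*(ii) Along any sequence of markets and cells in which $\min(n_x,n_y)\to\infty$ and $\zeta$ stays bounded,*
$$\Pr(N_{xy}=k)-\mathbb E\,q_k(Z)\to0\quad\text{for every }k\ge 0.$$

Nothing is assumed about the other types or their utilities. Part (i) bounds the relative error when singles make up a share of each of the two types that is bounded away from zero. Part (ii) shows that the model predicts empty cells, with probability close to $\mathbb E[2\sqrt ZK_1(2\sqrt Z)]$.

The next result replaces the random numbers of singles by their means. It also allows types to be small.

**Theorem 2.** *Consider a sequence of markets with $L\to\infty$ types on each side and $r\ge1$ agents of each type, where $r$ may vary with $L$. Put $n=rL$, and assume that $\max_{x,y}M(\theta_{xy}r^2)=O(r/L)$. Then*
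$$\frac1n\sum_{x,y}\big|\mu_{xy}-M(\theta_{xy}\,\mu_{x\emptyset}\,\mu_{\emptyset y})\big|\to0 .$$

The assumption says that, even if everyone were available, the formula would assign to no cell more than a bounded multiple of $n/L^2$ couples.

Thus $M$ takes the place of the square root in (2.1). Its elasticity $\nu(z)=zM'(z)/M(z)$ decreases strictly from $1$ to $1/2$. The returns to scale $2\nu$ therefore fall from $2$, as in Dagsvik and Menzel, to $1$, as in Choo and Siow. Table 1 shows that $M$ is close to the square root as soon as a cell expects about one couple, and far from it in sparse cells.

**Table 1.** The matching function and its elasticity.

| $z$ | 0.0001 | 0.01 | 0.25 | 1 | 25 |
|---|---|---|---|---|---|
| $\sqrt z$ | 0.01 | 0.1 | 0.5 | 1 | 5 |
| $M(z)$ | 0.00091 | 0.045 | 0.437 | 0.964 | 4.99 |
| $\nu(z)$ | 0.89 | 0.79 | 0.61 | 0.54 | 0.50 |

## 3. The continuous limit

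### 3.1. Categories of partners

We now follow the main text of Dupuy and Galichon and let everyone marry. Let $P$ and $Q$ be probability distributions on compact sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$, and let $\Phi$ be continuous on $\mathcal X\times\mathcal Y$.

Consider a sequence of markets with $n=rL$ agents on each side and $L\to\infty$. The set $\mathcal X$ is partitioned into $L$ Borel *categories* of probability $1/L$, each containing the attributes $x_i$ of exactly $r$ men. The same holds for $\mathcal Y$ and the women's attributes $y_j$. The largest diameter of a category tends to zero. Each agent draws an independent standard Gumbel shock for each category of the other side. Writing $[x]$ for the category of $x$, the joint utility of $i$ and $j$ is
$$\Phi(x_i,y_j)+\tfrac\sigma2\,\varepsilon_i([y_j])+\tfrac\sigma2\,\eta_j([x_i]).$$

This is the Poisson process of acquaintances read at a finite resolution. In that process, the best shock in a category of positive volume is a standard Gumbel variable plus the logarithm of the volume, independently across categories. The volume terms do not affect the matching when everyone marries. Some resolution has to be chosen, because in a finite market almost surely no woman has exactly the attributes of a given man's acquaintances.

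Let $W_n(\Phi)$ be the total utility at a stable matching, and let $\hat\pi_n$ be the empirical distribution of the attributes of its couples.

### 3.2. Three regimes

For $0<\tau<\infty$, set $M_\tau(w)=M(M^{-1}(\tau)\,w)/\tau$. At the endpoints set $M_0(w)=w$ and $M_\infty(w)=\sqrt w$. Define
$$\mathcal E_\tau(h)=\int_0^h\log M_\tau^{-1}(p)\,dp,$$
$$\mathcal V_\tau(\Phi)=\max_h\iint\Big[\Phi h-\frac\sigma2\,\mathcal E_\tau(h)\Big]\,dP\,dQ.\tag{3.1}$$
The maximum is over densities $h$, with respect to $P\otimes Q$, of distributions with marginals $P$ and $Q$.

**Theorem 3.** *In the setting of Section 3.1, suppose that $\tau_n=n/L^2\to\tau\in[0,\infty]$.*

*(i) Problem (3.1) has a unique solution. For some continuous functions $a$ and $b$, it is*
$$h(x,y)=M_\tau\Big(\exp\frac{\Phi(x,y)-a(x)-b(y)}{\sigma/2}\Big).$$

*(ii) The distribution $\hat\pi_n$ converges weakly, in probability, to $h\,dP\,dQ$.*

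*(iii) The welfare per couple satisfies*
$$\frac{W_n(\Phi)}n=\mathcal V_\tau(\Phi)+\frac\sigma2\Big(\log\frac{r^2}{M^{-1}(\tau_n)}+2\gamma-2\Big)+o_P(1).$$

For $\tau=\infty$ we have $\mathcal E_\infty(h)=2(h\log h-h)$ and $h=\exp((\Phi-a-b)/\sigma)$. This is the equilibrium in Theorem 1 of Dupuy and Galichon, which thus has a finite-market foundation whenever $L\ll\sqrt n$.

For $\tau=0$ we have $\mathcal E_0(h)=h\log h-h$. The limit is again a continuous logit matching, but with $\sigma/2$ in place of $\sigma$.

The factor of two has a simple explanation. In a crowded cell, more couples form only if both more men and more women are drawn in, so extra joint utility must be divided between the two sides. In a nearly empty cell, a marriage needs only one pair whose two shocks have an exceptionally large sum. The tail of that sum decays at the same exponential rate as the tail of a single shock, so the extra utility acts undivided.

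## 4. Estimating the affinity matrix

Let $\Phi(x,y)=x'Ay$, and normalize $P$ and $Q$ to have mean zero and identity covariance. Let $\Sigma(B)$ be the cross-covariance $\mathbb E[XY']$ of the continuous logit matching with marginals $P,Q$ and $A/\sigma=B$. The moment estimator $\hat B_n$ of Dupuy and Galichon solves
$$\Sigma(\hat B_n)=\int xy'\,d\hat\pi_n.$$

**Theorem 4.** *Under these assumptions and those of Theorem 3, put $B=A/\sigma$. In the following cases, $\hat B_n$ exists with probability tending to one and converges in probability to a matrix $B_\tau$.*

*(i) If $\tau=\infty$, then $B_\tau=B$. If $\tau=0$, then $B_\tau=2B$.*

*(ii) If $0<\tau<\infty$ and $\|B\|$ is small enough, depending on $P$, $Q$ and $\tau$, then*
$$B_\tau=2\nu(z)\,B+2z\nu'(z)\;\mathbb E_{P\otimes Q}\big[(X'BY)^2XY'\big]+O(\|B\|^3),\qquad z=M^{-1}(\tau).$$
*In particular, suppose that $\Phi(x,y)=\sigma\beta x_1y_1$ and that $\mathbb E[X_1^2X_2]\,\mathbb E[Y_1^2Y_2]\ne0$. Then $B_\tau$ has rank at least two for all sufficiently small $\beta\neq0$.*

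Part (i) is reassuring for Saliency Analysis, Dupuy and Galichon's singular value decomposition of the affinity matrix. At both extremes the limit has the correct rank and singular vectors. Under their normalization $\|A\|=1$, the only error in a thin market is that $\sigma$ is halved. Part (ii) shows that the rank is no longer protected between the extremes.

**Example 1.** Let $P=Q$ be uniform on a centered equilateral triangle with a vertex on the second axis, scaled to have identity covariance. Rotational symmetry gives $\mathbb E[|X|^2X]=0$, so $\mathbb E[X_1^2X_2]=-\mathbb E[X_2^3]\neq0$. If only the first attribute enters $\Phi$ and sorting is weak, the limiting estimate at intermediate thickness has full rank.

**Example 2.** Take ten attributes and $n=2^{20}$, about a million couples. If agents distinguish two levels of each attribute, then $\tau_n=1$, and the factor $2\nu$ of part (ii) at that thickness is about $1.07$. If they distinguish four levels, then $\tau_n=2^{-20}$ and the factor is about $1.88$.

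## 5. Summary and Discussion

In the markets of Section 3, the continuous logit model with the true value of $\sigma$ is the limit when agents distinguish far fewer than $\sqrt n$ categories of partners. Beyond that threshold, the function $M$ describes how the matching, the welfare and the returns to scale change. Here $n$ is the size of the market, not of the econometrician's sample, and $L$ describes the agents' tastes, not the coding of the data. Two markets with the same $\Phi$ and $\sigma$ can therefore show different degrees of sorting because their thickness differs. This matters for comparisons of affinity matrices across places and periods.

The continuous limit was proved for bounded attributes, equally populated categories and Gumbel shocks with the same scale on both sides. We give no rate of convergence in Theorem 3. The extra dimension in Theorem 4 is a second-order effect under weak sorting, and we make no claim that it explains the rank found in the Dutch data.

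## Appendix A. The function $M$

**Lemma 1.** *(i) The variable $\mathcal N(z)$ has distribution $(q_k(z))_k$ and mean $M(z)$.*

*(ii) The function $M$ is increasing and concave, and $M(z)\le\sqrt z$. Moreover $M(z)\sim\sqrt z$ as $z\to\infty$, and $M(z)=z\log(1/z)+O(z)$ as $z\to0$.*

*(iii) For all $z>0$, $1/2<\nu(z)<1$ and $\nu'(z)<0$.*

*Proof.* (i) Since $\int_0^\infty e^{-u-z/u}\,du/u=2K_0(2\sqrt z)$, the product $\Gamma_k\Gamma_k'$ has density
$$p_k(z)=\frac{2z^{k-1}K_0(2\sqrt z)}{((k-1)!)^2}.$$
Put $p_0=0$. We use the identities $I_0'=I_1$, $K_0'=-K_1$, $(wI_1)'=wI_0$ and $(wK_1)'=-wK_0$. They give
$$q_k'=p_k-p_{k+1},\qquad M'(z)=2I_0(2\sqrt z)K_0(2\sqrt z)=\sum_{k\ge1}p_k(z).$$
As $q_k(0)=1_{\{k=0\}}$ and $M(0)=0$, the claim follows.

(ii) The addition theorem for $K_0$ (Watson, 1944, §11.3) gives
$$I_m(w)K_m(w)=\frac1\pi\int_0^\pi K_0\big(2w\sin\tfrac\vartheta2\big)\cos m\vartheta\,d\vartheta,\qquad m=0,1.$$
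Hence $I_0K_0$ is positive and decreasing, so $M$ is increasing and concave. Adding the two integrals gives
$$M(z)=\frac{8z}\pi\int_0^1K_0(4u\sqrt z)\sqrt{1-u^2}\,du=\frac2\pi\int_0^{4\sqrt z}K_0(v)\sqrt{z-v^2/16}\,dv.\tag{A.1}$$
Since $\int_0^\infty K_0=\pi/2$, we get $M(z)\le\sqrt z$ and $M(z)\sim\sqrt z$. The expansion at zero follows from $K_0(w)=\log(1/w)+O(1)$.

(iii) We have $\nu=I_0K_0/(I_0K_0+I_1K_1)$, and the addition formula shows that $0<I_1K_1<I_0K_0$. This gives the bounds on $\nu$.

Let $\chi(v)=vK_1(v)/K_0(v)$. It is strictly increasing, because $\chi'=v(K_1^2-K_0^2)/K_0^2>0$. Differentiating the first integral in (A.1) gives $\nu(z)=1-\frac12\mathbb E_z\chi(v)$, where $v$ has density proportional to the second integrand. Therefore
$$\nu'(z)=-\tfrac14\operatorname{Cov}_z\big(\chi(v),(z-v^2/16)^{-1}\big)<0,$$
as both functions are strictly increasing in $v$. ∎

We record some consequences. For $a\ge1$ and a universal constant $c>0$,
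$$\sqrt a\,M(z)\le M(az)\le aM(z),\qquad |M(z)-M(z')|\le M(|z-z'|),\qquad q_0(z)\le e^{-cM(z)}.\tag{A.2}$$
The last bound holds because $-\log q_0(z)$ is positive, and is equivalent to $z\log(1/z)$ at zero and to $2\sqrt z$ at infinity. Also, $M(z)$ is within constant factors of $z(1+\log(1/z))$ on $(0,1]$, and of $\sqrt z$ on $[1,\infty)$.

Let $\psi(a,b)=\sum_k\Pr(\Gamma_k\le a,\Gamma_k'\le b)$. This is the expected minimum of two independent Poisson variables with means $a$ and $b$. It satisfies $\psi\le\min(a,b,ab)$ and $0\le\partial_a\psi\le\min(1,b)$. Integrating term by term,
$$\int_0^\infty\psi(ta,\theta b/t)\frac{dt}t=\sum_k\mathbb E\log_+\frac{\theta ab}{\Gamma_k\Gamma_k'}=G(\theta ab),\qquad G(z):=\int_0^zM(u)\frac{du}u.\tag{A.3}$$

## Appendix B. Proofs

By rescaling utilities, we take $\sigma=2$ throughout. The constants $C$ and $c$ may change from line to line.

### B.1. Useful lemmas

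The first lemma is the classical alternating path argument, which underlies the comparative statics of Shapley (1962). An agent's *outside option* is what he or she receives when unmatched.

**Lemma 2.** *Consider two assignment problems on the same agents. Assume that in each problem all optimal matchings leave the same agents unmatched. Say that an agent switches if he or she is unmatched in exactly one of the problems.*

*(i) If the problems differ only in payoffs involving one agent, at most two agents switch.*

*(ii) Suppose the second problem is obtained by raising one agent's outside option. Then either nobody switches, or that agent becomes unmatched and exactly one other agent switches. The other agent either is on the opposite side and becomes unmatched, or is on the same side and becomes matched.*

*(iii) Suppose the second problem is obtained by forbidding some pairs, of which an optimal matching of the first uses $N$. Then at most $2N$ agents switch.*

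*Proof.* Take an optimal matching for each problem. Their symmetric difference consists of disjoint alternating cycles and paths, and the agents who switch are the endpoints of the paths.

Suppose a path involves no payoff that differs between the problems. The two matchings then have equal value along it, since otherwise one of them could be improved. Exchanging them along the path gives an optimal matching with a different unmatched set, a contradiction. So every path involves a changed payoff, which proves (i) and (iii).

In (ii) there is at most one path, and the agent is an endpoint of it. If the agent were unmatched in the first matching, exchanging along the path would strictly improve the second. So the agent becomes unmatched, and alternation gives the two possibilities for the other endpoint. ∎

The uniqueness assumption holds almost surely in every application below, because the outside options are independent, atomless, and independent of the joint utilities.

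Fix a cell $(x,y)$, and write $N=N_{xy}$ and $\theta=\theta_{xy}$. For $t,s\ge0$, define an *auxiliary market* by three changes:

- Marriages in the cell are forbidden.
- Each man of type $x$ may take an *exit* worth $\varepsilon_i(y)+\log t$.
- Each woman of type $y$ may take an exit worth $\eta_j(x)+\log s$.

An agent is *eligible* if the exit is better than singlehood. The outside option is the better of the two.

Let $w(t,s)$ be the maximal total utility. It is a convex, piecewise affine function of $(\log t,\log s)$. Let $D_x(t,s)$ and $D_y(t,s)$ be its right partial derivatives in these variables. For fixed $(t,s)$, almost surely $w$ is differentiable there, and $D_x,D_y$ are the numbers of men and women who exit.

Let $R_x(t,s)$ and $R_y(t,s)$ be the numbers of unmatched agents of the two types, including those who exit. Write $R_x^0=R_x(0,0)$ and $R_y^0=R_y(0,0)$. Throughout, $u=tn_x$ and $v=sn_y$.

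**Lemma 3.** *(i) For fixed $(t,s)$, conditionally on $(R_x,R_y)$, the variables $D_x$ and $D_y$ are independent binomials with parameters $(R_x,\frac t{1+t})$ and $(R_y,\frac s{1+s})$.*

*(ii) Almost surely, $D_x$ and $D_y$ are nondecreasing in both arguments.*

*(iii) The following bounds hold, along with their analogues for $y$:*
$$\mathbb E|R_x(t,s)-R_x^0|\le u+v,$$
$$\mathbb E[D_x(t,s)-D_x(t,0)]\le t\,\mathbb E[R_x(t,s)-R_x(t,0)]\le tv.$$

*Proof.* (i) The maximum of two independent Gumbel variables with the same scale is independent of which one attains it. So the eligibility indicators are independent of the outside options and of all other shocks. They are also mutually independent, with means $t/(1+t)$ and $s/(1+s)$. The unmatched set depends only on the outside options and the other shocks, and an agent exits when unmatched and eligible.

(ii) Monotonicity of $D_x$ in $t$ is convexity. Now raise $s$, one woman at a time. By Lemma 2(ii), the set of unmatched men can only grow. Hence $D_x(t,s)\le D_x(t,s')$ almost surely, for fixed $t$ and $s<s'$. Integrating in $\log t$ and using continuity, we see that almost surely $w$ has increasing differences everywhere. This gives the monotonicity of both right derivatives.

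(iii) Raise the outside options one at a time. By Lemma 2(ii), each eligible agent increases $R_x$ by $0$ or $1$. The expected numbers of eligible men and women are at most $u$ and $v$. Combine this with (i). ∎

The next lemma compares the gain from opening the cell with the area between its supply and demand curves. That a single price clears each cell is a standard consequence of separability (Chiappori, Salanié and Weiss, 2017).

**Lemma 4.** *Let $W$ be the total utility at a stable matching of the original market.*

*(i) There are $t^*,s^*>0$ with $t^*s^*=\theta$ such that $W=w(t^*,s^*)=\min_{ts=\theta}w(t,s)$. In the variables $(\log t,\log s)$, the vector $(N,N)$ is a subgradient of $w$ at that point.*

*(ii) Almost surely, with $s=\theta/t$ in both integrals,*
$$\int_0^\infty\min\{D_x(t,0),D_y(0,s)\}\frac{dt}t\le W-w(0,0)\le\int_0^\infty\min\{D_x(t,s),D_y(t,s)\}\frac{dt}t .$$

*Proof.* (i) If $ts=\theta$, sending the $N$ couples of the cell to the exits leaves total utility unchanged. Hence $w(t,s)\ge W$.

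Let $(U_i,V_j)$ be stable payoffs of the original market. Put $\log t^*=\min_i(U_i-\varepsilon_i(y))$, the minimum being over men of type $x$, and put $s^*=\theta/t^*$. Stability gives $V_j\ge\eta_j(x)+\log s^*$ for every woman of type $y$. The payoffs are therefore feasible for the dual of the auxiliary problem, and $w(t^*,s^*)\le W$. So the allocation with $N$ exits on each side is optimal at $(t^*,s^*)$, which gives the subgradient.

(ii) We have
$$W-w(0,0)=\int_0^{t^*}D_x(t,s^*)\frac{dt}t+\int_{t^*}^\infty D_y(0,\theta/t)\frac{dt}t .$$
The lower bound follows from $D_x(t,s^*)\ge D_x(t,0)$.

By Lemma 3(ii), the two integrands are at most $D_x(t,\theta/t)$ and $D_y(t,\theta/t)$ respectively. The convex function $\log t\mapsto w(t,\theta/t)$ is minimal at $t^*$. By Fubini's theorem, its derivative is $D_x-D_y$ almost everywhere. So along this curve $D_x\le D_y$ for almost all $t<t^*$, and $D_y\le D_x$ for almost all $t>t^*$. This gives the upper bound. ∎

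### B.2. Proof of Theorem 1

Write $\underline n=\min(n_x,n_y)$. Regard $\theta$ as a variable, with the rest of the market fixed, and put
$$J(\theta)=\mathbb E[W-w(0,0)],\qquad J_0(\theta)=\mathbb E\,G(\theta R_x^0R_y^0).$$
Steps 1 and 2 compare $J$ with $J_0$. Step 3 differentiates the comparison to prove (i). Step 4 proves (ii).

**Step 1.** On the curve $ts=\theta$ we have $uv=\zeta$. By Lemma 3(i),
$$\mathbb E\min(D_x,D_y)\le\min(u,v,uv),$$
and $\psi(tR^0_x,sR^0_y)$ obeys the same bound. Its integral against $dt/t$ is $\zeta(2+\log(1/\zeta))$ if $\zeta\le1$, and $2\sqrt\zeta$ otherwise. By Lemma 4 and (A.3), $0\le J,J_0\le CM(\zeta)$.

The total utility $W$ is convex in $\log\theta$, with subgradient $N$. Hence
$$\mathbb EN\le J(e\theta)-J(\theta)\le CM(\zeta).\tag{B.1}$$
In particular, (i) holds when $\rho\ge1$.

**Step 2.** Since $t/(1+t)\le1-e^{-t}$, a binomial variable with parameters $(R_x,\frac t{1+t})$ can be coupled below a Poisson variable of mean $tR_x$. Their means differ by at most $tu$. Replacing the first by the second changes $\mathbb E\min(D_x,D_y)$ by at most $tu\min(1,v)$, because the conditional probability that $D_y\ge1$ is at most $\min(1,v)$.

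Do the same for $D_y$. Then replace $R_x,R_y$ by $R_x^0,R_y^0$, using Lemma 3(iii) and the bound on the derivatives of $\psi$. This gives
$$\big|\mathbb E\min(D_x,D_y)-\mathbb E\psi(tR_x^0,sR_y^0)\big|\le2(u+v)\big[t\min(1,v)+s\min(1,u)\big].$$

Let $T\ge\sqrt\zeta$, and call $\{u\le T,\ v\le T\}$ the *window*. In the window, the square bracket is at most $2\min(T,\zeta)/\underline n$, and $\int(u+v)\,dt/t\le2T$. Outside the window, the bound of Step 1 integrates to at most $2\zeta/T$. Finally, Lemma 3(iii) controls the expected gap between the two integrands of Lemma 4(ii). With (A.3), we obtain
$$|J(\theta)-J_0(\theta)|\le\frac{2\zeta}T+\frac{8T\min(T,\zeta)}{\underline n}+\Delta(\theta),\tag{B.2}$$
where
$$\Delta(\theta)=\int_{\text{window}}\Big(t\,\mathbb E[R_x(t,s)-R_x(t,0)]+s\,\mathbb E[R_y(t,s)-R_y(0,s)]\Big)\frac{dt}t\le\frac{2\zeta}{\underline n}\log\frac{T^2}\zeta .$$

For $\rho\le1$, choose $T=\rho^{-1/3}\max(1,\sqrt\zeta)$. Treating $\zeta\le1$ and $\zeta\ge1$ separately, we find
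$$|J(\theta)-J_0(\theta)|\le C\rho^{1/3}M(\zeta).\tag{B.3}$$
By Step 1, this also holds for $\rho\geq1$.

**Step 3.** Let $0<\kappa\le1$. By convexity, $\mathbb EN$ lies between the backward and forward difference quotients of $J$ with step $\kappa$ in $\log\theta$. By (A.2), the corresponding quotients of $J_0$ are within $C\kappa M(\zeta)$ of $\mathbb EM(\theta R_x^0R_y^0)$. Therefore
$$\big|\mathbb EN-\mathbb EM(\theta R_x^0R_y^0)\big|\le C\kappa M(\zeta)+\frac2\kappa\max_{\theta'\in\{\theta,\,\theta e^{\pm\kappa}\}}|J(\theta')-J_0(\theta')|.\tag{B.4}$$

By Lemma 2(iii), $\theta|R_x^0R_y^0-S_xS_y|\le4\zeta N/\underline n$. If $M(\zeta)\le\underline n$, then (A.2), Jensen's inequality and (B.1) give
$$\mathbb E\big|M(\theta R_x^0R_y^0)-M(Z)\big|\le C\sqrt{M(\zeta)/\underline n}\;M(\zeta).\tag{B.5}$$
Note that $M(\zeta)/\underline n\le\rho$. For $\rho\le1$, part (i) now follows from (B.3)–(B.5) with $\kappa=\rho^{1/6}$.

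**Step 4.** It suffices to prove (ii) along subsequences on which $\zeta\to\zeta_\infty$ and $(R_x^0/n_x,R_y^0/n_y)$ converges in distribution to some $(\xi,\xi')$. By Lemma 2(iii) and (B.1), $Z$ then converges in distribution to $\zeta_\infty\xi\xi'$. If $\zeta_\infty=0$, the claim follows from (B.1). Assume $\zeta_\infty>0$, and fix $k\ge1$.

Write $D_x$ and $D_y$ as functions of $(u,v)$. Set $T=\sqrt{\underline n}$, and define
$$a(v)=\inf\{u:D_x(u,v)\ge k\},\qquad b(u)=\inf\{v:D_y(u,v)\ge k\}.$$
Fix $(u,v)$. By Lemma 3, $(D_x(u,v),D_y(u,v))$ converges in distribution to a pair of variables which, given $(\xi,\xi')$, are independent Poisson with means $u\xi$ and $v\xi'$. Moreover,
$$\Pr\big(D_x(u,T)\neq D_x(u,0)\big)\le uT/\underline n\to0,$$
and similarly for $D_y$. Hence both $(a(0),b(0))$ and $(a(T),b(T))$ converge in distribution, in $[0,\infty]^2$, to $(\Gamma_k/\xi,\Gamma'_k/\xi')$. Here the arrival times are independent of $(\xi,\xi')$. Both limiting coordinates are positive, and their product has no atom at $\zeta_\infty$.

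Let $(u^*,v^*)$ correspond to $(t^*,s^*)$. Suppose that $a(0)b(0)<\zeta=u^*v^*$. Then, say, $a(0)<u^*$. By Lemma 3(ii) and the subgradient property,
$$k\le D_x(a(0),0)\le D_x(a(0),v^*)\le N.$$

Conversely, suppose that $N\ge k$. Then $D_x$ and $D_y$ are at least $k$ at $(u^*,v^*)$. If $u^*,v^*\le T$, it follows that $a(T)b(T)\le\zeta$. Otherwise one of $u^*,v^*$ is below $\zeta/T$, and some agent is eligible at $u=\zeta/T$ or at $v=\zeta/T$. This event has probability at most $2\zeta/T\to0$.

Thus $\Pr(N\ge k)\to\Pr(\Gamma_k\Gamma'_k\le\zeta_\infty\xi\xi')$, and Lemma 1(i) gives (ii). ∎

### B.3. Proof of Theorem 2

We use the Efron–Stein inequality (Efron and Stein, 1981; Steele, 1986). It states that the variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling each variable.

**Step 1: the numbers of singles.** Let $a$ and $b$ run over all $2L$ types. Let $\omega_a$ be the sum, over all $2n$ agents, of the expected absolute change in $S_a$ when that agent's shocks are resampled. By Lemma 2(i), at most two agents switch each time. So $\sum_a\omega_a\le4n$, and
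$$\operatorname{Var}\Big(\sum_ac_aS_a\Big)\le\sum_a\omega_ac_a^2\quad\text{for all real }c_a.$$
The matrix with entries $\operatorname{Cov}(S_a,S_b)/\sqrt{\omega_a\omega_b}$ therefore has its eigenvalues in $[0,1]$, and its Frobenius norm is at most $\sqrt{2L}$. The Cauchy–Schwarz inequality gives
$$\frac1L\sum_a\sqrt{\operatorname{Var}S_a}\le\sqrt{8r},\qquad\sum_{a,b}|\operatorname{Cov}(S_a,S_b)|\le4n\sqrt{2L}.\tag{B.6}$$

Put $\bar\theta=\max\theta_{xy}$ and $\bar\zeta=\bar\theta r^2$, so that $L^2M(\bar\zeta)=O(n)$. Passing to subsequences, we may assume either that $r\to\infty$ or that $r$ is constant.

**Step 2: $r\to\infty$.** Since $\sqrt{\bar\zeta}\le C(1+M(\bar\zeta))$, every cell has $\rho\le C(1/r+1/L)$. Theorem 1(i) gives
$$\sum_{x,y}|\mu_{xy}-\mathbb EM(\theta_{xy}S_xS_y)|=o(n).\tag{B.7}$$
By (A.2), Jensen's inequality and (B.6),
$$\sum_{x,y}\mathbb E\big|M(\theta_{xy}S_xS_y)-M(\theta_{xy}\mu_{x\emptyset}\mu_{\emptyset y})\big|\le L^2M\big(\bar\zeta\sqrt{8/r}\big)=o(n).$$
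This proves the theorem in this case.

**Step 3: $r$ constant.** Constants may now depend on $r$. We have $\bar\theta\log(1/\bar\theta)=O(1/L)$, and so $\bar\theta=o(1/L)$. For $\theta'\le e\theta_{xy}$, inequality (B.2) with $T=1$ reads
$$|J(\theta')-J_0(\theta')|\le C\bar\theta+\Delta(\theta').$$
We show that $\Delta$ is small on average over the cells.

In the original market, offer each woman of type $y$ an exit worth $\log s$ plus an independent Gumbel shock. Let $d_{xy}(s)$ be the expected increase in the number of single men of type $x$. By Lemma 2(ii), $d_{xy}(s)\ge0$ and $\sum_xd_{xy}(s)\le rs$.

We couple this experiment with the auxiliary market of the cell $(x,y)$. Use the $\eta_j(x)$ as the exit shocks, and use fresh shocks for marriages in the cell. Let $\mathcal B$ be the event that at least one of the following occurs:

- Some man of type $x$ is eligible at $t$.
- With the fresh shocks, some pair in the cell has a joint utility at least equal to the sum of its two utilities as singles.

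A difference $\ell$ of two independent standard Gumbel variables has $\mathbb Ee^{\ell/2}<\infty$. Markov's inequality therefore gives $\Pr(\mathcal B)\le C(t+\bar\theta^{1/2})$.

Outside $\mathcal B$, the increase in the experiment equals $R_x(t,s)-R_x(t,0)$. On $\mathcal B$, the latter is at most the number of eligible women. The event $\mathcal B$ does not depend on the $\eta_j(x)$. Given all other shocks, woman $j$ is eligible with probability at most $se^{-\eta_j(\emptyset)}$, and $\mathbb Ee^{-2\eta_j(\emptyset)}=2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[R_x(t,s)-R_x(t,0)]\le d_{xy}(s)+Cs\,(t^{1/2}+\bar\theta^{1/4}).$$

In the window, $s\le1$ and $\theta'\le t\le\min(1,e\bar\theta/s)$. So for each $y$, the first half of $\Delta(\theta'_{xy})$, summed over $x$, is at most
$$r\int_0^1\min(1,e\bar\theta/s)\,ds+C\sum_x\theta'_{xy}\int_{\theta'_{xy}}^1(t^{1/2}+\bar\theta^{1/4})\frac{dt}t\le C\bar\theta\log\frac1{\bar\theta}+CL\bar\theta=o(1).$$
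The second half is symmetric. Hence the sum of $|J-J_0|$ over all cells is $o(n)$. Sum (B.4) and (B.5) over the cells, let $L\to\infty$, and then let $\kappa\to0$. This gives (B.7).

Finally, $M(\theta p)=p\,\theta\log(1/\theta)+O(\theta)$ uniformly in $p\in[0,r^2]$. By (B.6),
$$\sum_{x,y}\big|\mathbb EM(\theta_{xy}S_xS_y)-M(\theta_{xy}\mu_{x\emptyset}\mu_{\emptyset y})\big|\le\frac CL\sum_{x,y}|\operatorname{Cov}(S_x,S_y)|+CL^2\bar\theta=o(n).\qquad∎$$

### B.4. Proof of Theorem 3

Step 1 solves the limiting problem by a standard argument for regularized transport (compare Di Marino and Gerolin, 2020). Steps 2 and 3 approximate the market by one with a few singles, a device used by Wästlund (2012) for random minimum matching. Step 4 computes the welfare, and Step 5 deduces the matching.

Constants may depend on an upper bound for $\|\Phi\|_\infty$. Double integrals and the norm $\|\cdot\|_1$ refer to $P\otimes Q$. Each $M_\tau$ satisfies $M_\tau(1)=1$ and has elasticity in $[1/2,1]$. By Lemma 1(ii) and monotonicity, $M_{\tau_n}\to M_\tau$ uniformly on bounded intervals.

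**Step 1: the limiting problem.** Let $G_\tau(w)=\int_0^wM_\tau(p)\,dp/p$. Over continuous functions $\alpha$ and $\beta$, minimize
$$\iint G_\tau(e^{\Phi+\alpha+\beta})-\int\alpha\,dP-\int\beta\,dQ .$$
Given $\beta$, the best $\alpha$ is determined pointwise by $\int M_\tau(e^{\Phi+\alpha+\beta})\,dQ=1$. It satisfies
$$|\alpha(x)-\alpha(\tilde x)|\le\sup_y|\Phi(x,y)-\Phi(\tilde x,y)|.$$
The same holds with the two sides exchanged.

In a minimizing sequence, update $\alpha$ and then $\beta$ in this way, and normalize $\min\alpha=0$. The new sequence is equicontinuous and bounded by $3\|\Phi\|_\infty$. By the Arzelà–Ascoli theorem, a minimizer with the same bound exists.

At the minimizer, $h^\Phi=M_\tau(e^{\Phi+\alpha+\beta})$ has the required marginals. The function $\mathcal E_\tau$ is strictly convex, and $\mathcal E_\tau'(h^\Phi)=\Phi+\alpha+\beta$. So $h^\Phi$ is the unique solution of (3.1), which proves (i).

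Let $h=M_\tau(w)$ and $\tilde h=M_\tau(\tilde w)$, where $w$ and $\tilde w$ are positive functions. Since the elasticity is at most one,
$$(h-\tilde h)\log\frac w{\tilde w}\ge(h-\tilde h)\log\frac h{\tilde h}\ge\frac{(h-\tilde h)^2}{h+\tilde h}.$$
By the Cauchy–Schwarz inequality,
$$\|h-\tilde h\|_1^2\le\|h+\tilde h\|_1\iint(h-\tilde h)\log\frac w{\tilde w}.\tag{B.8}$$
Applied to two solutions, this gives $\|h^\Phi-h^{\tilde\Phi}\|_1\le2\|\Phi-\tilde\Phi\|_\infty$. Thus, for continuous $\Psi$, the convex function $t\mapsto\mathcal V_\tau(\Phi+t\Psi)$ has a continuous subgradient, and
$$\frac d{dt}\mathcal V_\tau(\Phi+t\Psi)=\iint\Psi\,h^{\Phi+t\Psi}.\tag{B.9}$$

**Step 2: a market with singles.** Let $\Phi_n$ be the average of $\Phi$ over each pair of categories, so that $\Phi_n\to\Phi$ uniformly. Fix $\delta>0$. Consider the market of Section 2 whose types are the categories and whose systematic joint utility is $\Phi_n+b_n$, where
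$$e^{b_n}=\frac{M^{-1}(\tau_n)}{(r\delta)^2}.$$
Since $\tau_n=r/L$, Theorem 2 applies. Define the step functions
$$h_n=\mu_{xy}/\tau_n,\qquad f_n=\mu_{x\emptyset}/(r\delta),\qquad g_n=\mu_{\emptyset y}/(r\delta).$$
The last two take values in $[0,1/\delta]$. Counting agents and using Theorem 2, we get
$$\int h_n\,dQ=1-\delta f_n,\qquad\int h_n\,dP=1-\delta g_n,\qquad\|h_n-M_\tau(e^\Phi f_ng_n)\|_1\to0.\tag{B.10}$$

Let $\delta\le1/2$. Put $\tilde f=\max(f_n,\delta^2)$, $\tilde g=\max(g_n,\delta^2)$ and $\tilde h=M_\tau(e^\Phi\tilde f\tilde g)$. Wherever a truncation is active, $\tilde f\tilde g\le\delta$. Hence
$$\|\tilde h-h_n\|_1\le C\sqrt\delta+o(1).$$
The function $\ell=(\log\tilde f-\alpha)+(\log\tilde g-\beta)$ is bounded by $C\log(1/\delta)$. By (B.10),
$$\iint(h_n-h^\Phi)\,\ell=-\delta\int f_n(\log\tilde f-\alpha)\,dP-\delta\int g_n(\log\tilde g-\beta)\,dQ\le C\delta,$$
because $-f(\log f-\alpha)\le e^{\alpha-1}$ for all $f\geq0$. It follows that $\iint(\tilde h-h^\Phi)\,\ell\le C\sqrt\delta\log(1/\delta)+o(1)$. Applying (B.8) to $\tilde h$ and $h^\Phi$, we conclude that
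$$\limsup_n\|h_n-h^\Phi\|_1\le C\delta^{1/5}.\tag{B.11}$$

**Step 3: removing the singles.** Let $S$ be the number of single men in that market, which is also the number of single women. We claim that
$$\mathbb ES\le Cn\delta^{1/4}\quad\text{for all }n\text{ and all }\delta\le1.\tag{B.12}$$

Call a group of $k$ men and $k$ women a *hole* if none of its pairs has joint utility above $\log(1/\delta)$. Fix a group with $k_x$ men of type $x$ and $k_y$ women of type $y$. The best joint utility it achieves in the cell $(x,y)$ is distributed as $\log(\theta_{xy}k_xk_y/(\Gamma_1\Gamma_1'))$, independently across cells. By (A.2) and the concavity of $M$, the group is a hole with probability
$$\prod_{x,y}q_0(\delta\theta_{xy}k_xk_y)\le\exp\Big(-c\sum_{x,y}\frac{k_xk_y}{r^2}M(\delta\theta_{xy}r^2)\Big)\le e^{-dk^2/n},\qquad d=c\,\delta^{-1/2}.$$
Here we used $M(\delta\theta_{xy}r^2)\ge c\,\tau_n\delta^{-1/2}$ and $\tau_n/r^2=1/n$.

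There are at most $e^{2n}$ groups. For $k\ge2n/\sqrt d$, a hole of size $k$ therefore exists with probability at most $e^{-dk^2/(2n)}$. So the largest hole has expected size at most
$$\frac{2n}{\sqrt d}+\sum_{k\ge1}e^{-dk^2/(2n)}\le \frac{Cn}{\sqrt d}.$$
The expected number of agents whose utility as a single exceeds $\frac12\log(1/\delta)$ is at most $2n\sqrt\delta$. By stability, any $k$ men and $k$ women among the remaining singles form a hole. This proves (B.12).

Let $F_n(\Phi,\delta)$ be the expected total utility of the market with singles, divided by $n$, minus $b_n$. Its derivative with respect to $b_n$ is $-\mathbb ES/n$. By monotone convergence, it tends to $\mathbb EW_n(\Phi_n)/n$ as $b_n\to\infty$, that is, as $\delta\to0$. Integrating (B.12) gives
$$0\le F_n(\Phi,\delta)-\mathbb EW_n(\Phi_n)/n\le C\delta^{1/4}.\tag{B.13}$$

**Step 4: the welfare.** Let $h_{n,t}$ be the function $h_n$ for the joint utility $t\Phi$. Then
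$$F_n(\Phi,\delta)-F_n(0,\delta)=\int_0^1\iint\Phi_nh_{n,t}\,dt.$$
Also $|W_n(\Phi)-W_n(\Phi_n)|\le n\|\Phi-\Phi_n\|_\infty$. Let $n\to\infty$ and then $\delta\to0$. By (B.9), (B.11), (B.13) and Fatou's lemma,
$$\frac1n\mathbb E[W_n(\Phi)-W_n(0)]\to\mathcal V_\tau(\Phi)-\mathcal V_\tau(0).$$

It remains to treat $\Phi=0$. By symmetry, $h_n$ is then a constant $p_n$, the expected marriage rate. Put $\omega=-2\log\delta$. By (B.10), $p_n(\omega)$ converges to the unique root $p(\omega)\in(0,1)$ of
$$p=M_\tau\big(e^\omega(1-p)^2\big).$$
The expected total utility divided by $n$ has derivative $p_n$ in $\omega$, and tends to $2\gamma$ as $\omega\to-\infty$. Consequently
$$\frac1n\mathbb EW_n(0)=2\gamma+\log\frac{r^2}{M^{-1}(\tau_n)}+\int_{\mathbb R}\big(p_n(\omega)-1_{\{\omega>0\}}\big)\,d\omega .$$
The integrand is bounded in absolute value by $Ce^{-|\omega|/8}$. This follows from (B.12) for $\omega>0$, and from (B.1) and (A.2) for $\omega<0$.

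The limit $p$ is a distribution function, with quantile function $\log M_\tau^{-1}(p)-2\log(1-p)$. So the integral converges to minus its mean, which is
$$-\mathcal E_\tau(1)-2=\mathcal V_\tau(0)-2.$$
This proves (iii) in expectation.

Resampling one agent's shocks changes $W_n$ by at most the largest absolute change among those $L$ shocks, whose second moment is $O(\log^2n)$. The Efron–Stein inequality gives $\operatorname{Var}(W_n/n)\to0$, and (iii) follows.

**Step 5: the matching.** For continuous $\Psi$ and real $t$, optimality gives
$$t\int\Psi\,d\hat\pi_n\le\frac{W_n(\Phi+t\Psi)-W_n(\Phi)}n=\mathcal V_\tau(\Phi+t\Psi)-\mathcal V_\tau(\Phi)+o_P(1).$$
Take $t$ small, of either sign, and use (B.9). Then $\int\Psi\,d\hat\pi_n\to\iint\Psi h^\Phi$ in probability, which is (ii). ∎

### B.5. Proof of Theorem 4

The continuous logit matching with parameter $B$ is the solution in Step 1 above for $\tau=0$ and $\Phi=x'By$. By that step, $\Sigma$ is continuous.

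It is also injective. If $\Sigma(B)=\Sigma(\tilde B)$, then (B.8) shows that the two densities coincide. So $x'(B-\tilde B)y$ is almost everywhere the sum of a function of $x$ and a function of $y$. Multiplying by $xy'$ and integrating gives $B=\tilde B$.

By invariance of domain, $\Sigma$ is a homeomorphism onto an open set. In view of Theorem 3(ii), it therefore suffices to find $B_\tau$ with $\Sigma(B_\tau)=\iint xy'h$, where
$$h=M_\tau(e^{2x'By+\alpha+\beta}).$$
For $\tau=\infty$ and $\tau=0$, this density is the logit density with parameter $B$ and $2B$ respectively. This proves (i).

For (ii), write $\nu=\nu(z)$, $\dot\nu=z\nu'(z)$ and $\mathcal Q(B)=\mathbb E_{P\otimes Q}[(X'BY)^2XY']$. Then
$$M_\tau(e^u)=1+\nu u+\tfrac12(\nu^2+\dot\nu)u^2+O(u^3).$$
Let $\mathcal C$ be the Banach space of pairs of continuous functions $(\alpha,\beta)$ with $\int\alpha\,dP=\int\beta\,dQ$. The map
$$(\alpha,\beta,B)\mapsto\Big(\int h\,dQ-1,\ \int h\,dP-1\Big)$$
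is smooth, takes values in $\mathcal C$, and vanishes at the origin. Its derivative in $(\alpha,\beta)$ at the origin is
$$(\alpha,\beta)\mapsto\nu\Big(\alpha+\int\beta\,dQ,\ \beta+\int\alpha\,dP\Big),$$
which is invertible on $\mathcal C$. Its derivative in $B$ vanishes there, because $P$ and $Q$ are centered.

By the implicit function theorem, the potentials are smooth in $B$ near zero and are $O(\|B\|^2)$. Functions of $x$ alone or of $y$ alone contribute nothing to the cross-covariance. Hence
$$\iint xy'h=2\nu B+2(\nu^2+\dot\nu)\,\mathcal Q(B)+O(\|B\|^3).$$
The same argument shows that $\Sigma$ is smooth near zero, with
$$\Sigma(B)=B+\tfrac12\mathcal Q(B)+O(\|B\|^3).$$
The inverse function theorem now gives $B_\tau=2\nu B+2\dot\nu\,\mathcal Q(B)+O(\|B\|^3)$.

Finally, suppose that the only nonzero entry of $B$ is $B_{11}$. The leading $2\times2$ minor of $B_\tau$ is then
$$4\nu\dot\nu\,B_{11}^3\;\mathbb E[X_1^2X_2]\,\mathbb E[Y_1^2Y_2]+O(B_{11}^4).$$
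By Lemma 1(iii), $\dot\nu<0$. So this minor is nonzero for all small $B_{11}\ne0$. ∎

## References

Chiappori, P.-A., D. L. Nguyen and B. Salanié (2026). The econometrics of matching with transferable utility: a progress report. arXiv:2604.16127.

Chiappori, P.-A., B. Salanié and Y. Weiss (2017). Partner choice, investment in children, and the marital college premium. *American Economic Review* 107.

Choo, E. and A. Siow (2006). Who marries whom and why. *Journal of Political Economy* 114.

Dagsvik, J. (2000). Aggregation in matching markets. *International Economic Review* 41.

Di Marino, S. and A. Gerolin (2020). Optimal transport losses and Sinkhorn algorithm with general convex regularization. arXiv preprint.

Dupuy, A. and A. Galichon (2014). Personality traits and the marriage market. *Journal of Political Economy* 122.

Efron, B. and C. Stein (1981). The jackknife estimate of variance. *Annals of Statistics* 9.

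Galichon, A. and B. Salanié (2022). Cupid's invisible hand: social surplus and identification in matching models. *Review of Economic Studies* 89.

Kanoria, Y., D. Saban and J. Sethuraman (2014). The size of the core in assignment markets. arXiv:1407.2576.

Menzel, K. (2015). Large matching markets as two-sided demand systems. *Econometrica* 83.

Mourifié, I. and A. Siow (2021). The Cobb-Douglas marriage matching function: marriage matching with peer and scale effects. *Journal of Labor Economics* 39.

Shapley, L. (1962). Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly* 9.

Shapley, L. and M. Shubik (1972). The assignment game I: the core. *International Journal of Game Theory* 1.

Steele, J. M. (1986). An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics* 14.

Wästlund, J. (2012). Replica symmetry of the minimum matching. *Annals of Mathematics* 175.

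Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
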